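# The axioms of tail conditional independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tail conditional independence, in the uniform sense of Gardes (2018), states that a covariate can be discarded when only the tail of a response matters. We ask which collections of such statements can hold together. For random vectors with a positive density, they are exactly the collections closed under the graphoid axioms applied on the covariate side. These axioms are therefore complete, whereas ordinary conditional independence has no finite complete system. The proof rests on a description of the minimum tail dimension reduction subspaces of a response given finitely many projections of a covariate with positive density. The only constraint on these subspaces is a pairwise one, analogous to the weak axiom of revealed preference. Tail relevance can thus be cyclic, and it already is in a location model with three Gaussian covariates. We also characterize the possible collections without positivity, and for the averaged definition of Aghbalou et al. (2024). Neither of these two classes is finitely axiomatizable, but implication is decidable in polynomial time in all three settings.

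**Keywords** – Tail conditional independence, dimension reduction, graphoid, implication problem.

**AMS Subject classifications** – 62G32, 60G70, 62H22, 62B05.

## 1 Introduction

Consider a real response $Y$ observed together with a covariate $X\in\mathbb R^p$. When $p$ is large and interest lies in the extreme values of $Y$, one would like to replace $X$ by a projection without changing the conditional tail. Gardes [12] formalized this through Tail Conditional Independence (TCI), which requires a ratio of conditional exceedance probabilities to tend to one uniformly in the covariate. The resulting subspaces are called Tail Dimension Reduction (TDR) subspaces. Aghbalou *et al.* [1] proposed a variant in which the error is averaged over the covariate. Other reduction methods for extreme responses are given by Bousebata *et al.* [3] and Chen and Zeng [4], and are reviewed in [8].

In practice several sets of covariates are compared, and one would like to know what the conclusions for some sets imply about the others. For ordinary conditional independence this is a classical question. Pearl and Paz conjectured that a few rules, the semigraphoid axioms, generate all valid implications. For positive densities they added the intersection rule, which gives the graphoid axioms (see [18] and the survey [2]). Completeness holds for restricted kinds of statements (Geiger and Pearl [13]), but not in general. Studený [22] showed that no finite system suffices, using the cyclic rules

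$$Y\perp\!\!\!\perp X_j\mid X_{j+1}\ \text{ for all } j\in\mathbb Z/n\mathbb Z\quad\Longrightarrow\quad Y\perp\!\!\!\perp X_{j+1}\mid X_j\ \text{ for all } j. \tag{1}$$

Similar rules had appeared in database theory (Sagiv and Walecka [19]). Li [17] has since proved that implication between conditional independence statements is undecidable for discrete variables.

Much less is known for extremes. TCI is not symmetric, and the minimum TDR subspace is unique when $X$ has a positive density [12]. The symmetric extremal conditional independence of Engelke and Hitz [9] is a different notion, defined through the limiting exponent measure. It satisfies the semigraphoid axioms [10] and, for Hüsler–Reiss models, is encoded by a set function [6]. We know of no earlier completeness result for either version of TCI.

Since (1) involves a single response, one might expect TCI to inherit it. It does not. We prove that, under a positive density, uniform TCI obeys the one-sided graphoid axioms and no other rule. The main step is to construct a smooth regression model whose minimum TDR subspaces, given finitely many projections of $X$, are prescribed. We then determine what changes when positivity is dropped or the definition of [1] is used.

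Section 2 recalls the definitions and gives a Gaussian counterexample to the tail version of (1). Section 3 treats subspaces and Section 4 treats axioms. The appendix contains the proofs.

## 2 Tail conditional independence

### 2.1 Two definitions

For a random element $Z$, let $e(Z)\in(-\infty,\infty]$ be the right endpoint of the law of $Y$ given $Z$. For $\delta>0$, set $\mathcal Y_\delta(Z):=e(Z)-\delta$ if $e(Z)<\infty$, and $\mathcal Y_\delta(Z):=1/\delta$ otherwise. Let

$$s_\delta(Z):=\mathbb P(Y>\mathcal Y_\delta(Z)\mid Z),$$

which is almost surely positive. We write $\|\cdot\|_\infty$ and $\|\cdot\|_1$ for the norms of $L^\infty(\mathbb P)$ and $L^1(\mathbb P)$.

**Definition 1** ([12]). *Uniform TCI, denoted $Y\perp_u X\mid Z$, holds if*

$$\left\|\frac{\mathbb P(Y>\mathcal Y_\delta(Z)\mid X,Z)}{s_\delta(Z)}-1\right\|_\infty\to0\quad\text{as }\delta\to0. \tag{2}$$

**Definition 2** ([1]). *Mean TCI, denoted $Y\perp_m X\mid Z$, holds if*

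$$\|\mathbb P(Y>y\mid X,Z)-\mathbb P(Y>y\mid Z)\|_1=o(\mathbb P(Y>y))$$

*as $y$ increases to the right endpoint of $Y$.*

A density is called *positive* if it is positive on the whole Euclidean space. For a subspace $T\subseteq\mathbb R^p$, let $X_T$ be the orthogonal projection of $X$ on $T$. A subspace $S\subseteq T$ is a *TDR subspace for $Y$ given $X_T$* if $Y\perp_u X_T\mid X_S$. Both $S=\{0\}$ and $S=T$ are allowed.

If $X$ has a positive density, there is a smallest such subspace $\mathfrak m(T)$, and the TDR subspaces are those lying between $\mathfrak m(T)$ and $T$. This is essentially [12, Proposition 3], and it follows from Lemma 1 in the appendix.

### 2.2 A cycle with Gaussian covariates

In the next result, indices are taken modulo 3.

**Proposition 1.** *Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^3$, where $\Sigma$ is positive definite and has no zero entry. Let $K$ be the index of the coordinate of $\Sigma^{-1}X$ with the smallest absolute value, and let*

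$$Y=\xi-\ln(1+|X_{K-1}|),$$

*where $\xi$ is standard Cauchy and independent of $X$. Then, for every $j$, the statement $Y\perp_u X_j\mid X_{j+1}$ is true and the statement $Y\perp_u X_{j+1}\mid X_j$ is false.*

Thus $X_2$ strictly supersedes $X_1$ as a predictor of the tail, $X_3$ strictly supersedes $X_2$, and $X_1$ strictly supersedes $X_3$. Consider a stepwise selection that adds one relevant covariate and then deletes the redundant ones. Started from $\{1\}$ and given the true distribution, it runs forever through

$$\{1\},\ \{1,2\},\ \{2\},\ \{2,3\},\ \{3\},\ \{3,1\},\ \{1\},\ \dots$$

It also follows that uniform TCI has no analogue of mutual information. No real score can increase with the set of covariates and stay constant exactly when the added covariates are redundant.

## 3 Prescribing the minimum TDR subspaces

The first theorem gives all the constraints linking the subspaces $\mathfrak m(T_1),\dots,\mathfrak m(T_n)$.

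**Theorem 1.** *Let $S_j\subseteq T_j$, $j=1,\dots,n$, be subspaces of $\mathbb R^p$. Then (i), (ii) and (iii) are equivalent.*

*(i) There is a pair $(X,Y)$, where $X$ has a positive density, such that $\mathfrak m(T_j)=S_j$ for all $j$.*

*(ii) For all $i$ and $j$,*

$$S_i\subseteq T_j\ \text{ and }\ S_j\subseteq T_i\quad\Longrightarrow\quad S_i=S_j. \tag{3}$$

*(iii) Statement (i) holds in a model $Y=\xi-g(X)$, where $X$ has a positive $C^\infty$ density, $g\ge0$ is $C^\infty$, and $\xi$ is standard Cauchy and independent of $X$. Moreover, for each statement $Y\perp_u X_{T_j}\mid X_{S_j}$, the norm in (2) is $O(\delta)$.*

**Remarks.**

- Read $T_j$ as a budget and $S_j$ as the choice made within it. Then (3) is Samuelson's weak axiom of revealed preference [20]. Ordinary central subspaces satisfy Houthakker's strong axiom [14], which excludes cycles of every length. Indeed,
$$\Lambda(T):=\int\mathbb E[\mathbb P(Y>y\mid X_T)^2]e^{-|y|}\,dy$$
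is nondecreasing, and for $S\subseteq T$ one has $\Lambda(S)=\Lambda(T)$ exactly when $Y\perp\!\!\!\perp X_T\mid X_S$. If central subspaces satisfy $S_j\subseteq T_{j+1}$ around a cycle, all the inequalities $\Lambda(S_j)\le\Lambda(T_{j+1})=\Lambda(S_{j+1})$ are equalities. Hence $S_{j+1}\subseteq S_j$ for all $j$, and the subspaces coincide. In the tail, only cycles of length two are excluded.

- In (iii), the conditional extreme value index equals one, and the remainder condition (9) of [12] holds at a polynomial rate.

- The construction arranges mixture components on widely separated scales of probability, so that conditioning selects the least rare explanation of the observed covariates. This is in the spirit of Spohn's ranking functions [21]. The weights mimic the multiset ordering of Dershowitz and Manna [5].

## 4 Complete systems of axioms

Fix $d\ge2$. A *triple* $(i,A\mid B)$ consists of an index $i\in\{1,\dots,d\}$ and two disjoint subsets $A,B$ of $\{1,\dots,d\}\setminus\{i\}$. The *uniform structure* of a random vector $W\in\mathbb R^d$ is the set of triples for which $W_i\perp_u W_A\mid W_B$, where $W_A=(W_j)_{j\in A}$. Its *mean structure* is defined in the same way with $\perp_m$. Every coordinate may therefore serve as the response.

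### 4.1 Uniform TCI with a positive density

Consider the following conditions on a set $\mathcal I$ of triples, where $A,A',B$ are pairwise disjoint and do not contain $i$.

**(A0)** $(i,\emptyset\mid B)\in\mathcal I$.

**(A1)** $(i,A\cup A'\mid B)\in\mathcal I$ if and only if $(i,A\mid B)\in\mathcal I$ and $(i,A'\mid A\cup B)\in\mathcal I$.

**(A2)** If $(i,A\mid A'\cup B)\in\mathcal I$ and $(i,A'\mid A\cup B)\in\mathcal I$, then $(i,A\cup A'\mid B)\in\mathcal I$.

Condition (A1) combines decomposition, weak union and contraction, and (A2) is intersection. These are the graphoid axioms on the covariate side, without symmetry. See Didelez [7] for asymmetric graphoids in general.

**Theorem 2.** *A set of triples is the uniform structure of a random vector with a positive density on $\mathbb R^d$ if and only if it satisfies (A0), (A1) and (A2).*

Apply the theorem to the closure of a list of statements under the axioms. It shows that a uniform TCI statement follows from the list for all positive densities if and only if it can be derived by (A0)–(A2). In particular, no rule links statements with different responses.

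### 4.2 General distributions and mean TCI

Let $h_i$ be a real function on the subsets of $\{1,\dots,d\}\setminus\{i\}$. We say that $h_1,\dots,h_d$ *represent* $\mathcal I$ if

$$(i,A\mid B)\in\mathcal I\iff h_i(A\cup B)=h_i(B).$$

A family of sets is *order-convex* if it contains every set lying between two of its members. The proof of Theorem 2 shows that its structures are exactly those represented by functions whose level sets are order-convex and closed under intersection.

**Theorem 3.** *Let $\mathcal I$ be a set of triples.*

*(i) It is the uniform structure of some random vector if and only if it is represented by functions with order-convex level sets. The vector can be chosen absolutely continuous.*

*(ii) It is the mean structure of some random vector if and only if it is represented by functions that are nondecreasing for inclusion. The vector can be chosen with a positive density.*

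**Corollary 1.** *In each of the settings of Theorems 2, 3(i) and 3(ii), one can decide in polynomial time whether a list of triples implies another triple. In the two settings of Theorem 3, for every $n\ge3$, some valid implication cannot be derived from the valid implications with fewer than $n$ premises.*

**Remarks.**

- Under positive densities, the two definitions have incomparable logics. Uniform TCI satisfies intersection and violates (1). Mean TCI satisfies (1) and violates intersection, as one sees by taking $h_i(B)=\mathbb I_{\{B\ne\emptyset\}}$.

- When all endpoints are infinite, uniform TCI implies mean TCI. By Theorem 3(ii), the three false statements of Proposition 1 are therefore true in the mean. They fail at covariate values that are rare, even given an exceedance. Such values count in an approximation of the conditional tail that must hold at every covariate value, but they do not affect an average prediction risk.

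## Conclusion

We have determined which patterns of TCI are possible, for both definitions. Under a positive density, uniform TCI has a finite complete system of axioms, but it admits cycles and has no information score. Mean TCI always has such a score and has no finite system. The vectors built for Theorems 2 and 3 need not have continuous densities. Which further rules hold for restricted designs, such as Gaussian ones, is not settled here.

## Appendix – Proofs

### Preliminary results

Throughout, $c$ denotes a finite constant whose value may change. Write $Z\approx Z'$ if $e(Z)=e(Z')$ a.s. and $\|\ln s_\delta(Z)-\ln s_\delta(Z')\|_\infty\to0$ as $\delta\to0$. This is an equivalence relation.

**Lemma 1.**

*(i) $Y\perp_u X\mid Z$ if and only if $Z\approx(X,Z)$.*

*(ii) If $\sigma(Z)\subseteq\sigma(Z')\subseteq\sigma(Z'')$ and $Z\approx Z''$, then $Z\approx Z'$.*

*(iii) If $X$ has a positive density and $X_S\approx X_{S'}$, then $X_{S\cap S'}\approx X_S$.*

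**Proof –** The variable $e(Z)$ is the a.s. smallest $Z$-measurable upper bound of $Y$, so it can only decrease when $\sigma(Z)$ grows.

(i) Under (2), $\mathbb P(Y>\mathcal Y_\delta(Z)\mid X,Z)>0$ a.s. for small $\delta$. Hence $e(X,Z)\ge\mathcal Y_\delta(Z)$, and letting $\delta\to0$ shows that the endpoints agree. When they agree, the ratio in (2) is $s_\delta(X,Z)/s_\delta(Z)$.

(ii) The three endpoints agree, and so do the thresholds. Take conditional expectations given $Z'$ in $e^{-\varepsilon}s_\delta(Z)\le s_\delta(Z'')\le e^{\varepsilon}s_\delta(Z)$.

(iii) Choose linear coordinates $(U,U',U'')$ of $X_{S+S'}$ such that $U$, $(U,U')$ and $(U,U'')$ are coordinates of $X_{S\cap S'}$, $X_S$ and $X_{S'}$ respectively. Their joint law is equivalent to Lebesgue measure.

Suppose that $a(U,U')$ and $b(U,U'')$ are a.s. equal, or a.s. within $\varepsilon$ of each other. By Fubini's theorem, this remains true when $U''$ is frozen at a suitable value. Applied to the endpoints, this shows that $e(X_S)$ is a function of $U$, and hence equals $e(U)$. Applied to $\ln s_\delta$ with $\delta$ small, it gives a function $b_\delta(U)$ within $\varepsilon$ of $\ln s_\delta(X_S)$. Since $s_\delta(U)=\mathbb E[s_\delta(X_S)\mid U]$, the variable $\ln s_\delta(U)$ is also within $\varepsilon$ of $b_\delta(U)$. ∎

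A *location model* is a model $Y=\xi-G$, where $G\ge0$ and $\xi$ is standard Cauchy and independent of $(X,G)$. Let $Z$ be a function of $X$. A *tracker for $Z$* is a finite $Z$-measurable variable $V\ge0$ such that $\mathbb E(|G-V|\mid Z)\le c$ a.s.

**Lemma 2.** *In a location model, if $V$ is a tracker for $Z$, then*

$$\|\pi(y+V)\,\mathbb P(Y>y\mid Z)-1\|_\infty\le c/y,\qquad y\ge1. \tag{4}$$

*Let $V'$ be a tracker for $Z'$. If $V-V'$ is bounded, then $Z\approx Z'$. If $\ln(1+V)-\ln(1+V')$ is not essentially bounded, then $Z\not\approx Z'$.*

**Proof –** We have $u/(1+u)\le\arctan u\le u$ for $u\ge0$. Hence, for $t>0$, $\pi\mathbb P(\xi>t)=1/(t+\theta(t))$ with $\theta(t)\in[0,1]$. It follows that

$$|\pi(y+V)\mathbb P(Y>y\mid X,G)-1|\le(|G-V|+1)/y.$$

Conditioning on $Z$ gives (4). All endpoints are infinite, so $Z\approx Z'$ if and only if $\|\ln(y+V)-\ln(y+V')\|_\infty\to0$. Both claims follow, the second because $0\le\ln(y+V)-\ln(1+V)\le\ln y$. ∎

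The next lemma provides functions of the subspaces whose values can be set freely, at a bounded cost in probability, by moving in unobserved directions. Let $\gamma_j$ be the standard Gaussian measure on $T_j^\perp$.

**Lemma 3.** *Let $\mathcal M$ be a finite set of subspaces of $\mathbb R^p$, let $T_1,\dots,T_n$ be subspaces, and put $\mathcal M_j:=\{S\in\mathcal M:S\not\subseteq T_j\}$. There are $C^\infty$ functions $v_S:\mathbb R^p\to[0,\infty)$, $S\in\mathcal M$, and numbers $\rho_k\in(0,1]$, $k=0,1,\dots$, with the following properties.*

*(a) $v_S(x)$ depends only on $x_S$, and $v_S$ is unbounded on each line $\mathbb Ru$ with $u\in S\setminus\{0\}$.*

*(b) For all $j$, $k$ and $x\in\mathbb R^p$,*

$$\gamma_j\{z\in T_j^\perp:\ v_S(x+z)=k\text{ for all }S\in\mathcal M_j\}\ge\rho_k.$$

**Proof –** Choose pairwise disjoint intervals $[\theta_k-3r_k,\theta_k+3r_k]\subset(0,1)$ with $r_k>0$. Let $\beta_k\ge0$ be smooth and 1-periodic, equal to one within distance $2r_k$ of $\theta_k+\mathbb Z$, and zero beyond distance $3r_k$. Put

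$$H(t):=\sum_{k\ge0}k\,\beta_k(t)\,\mathbb I_{\{|t|\ge k\}}.$$

The sum is locally finite and each $\beta_k$ vanishes near the integers, so $H$ is smooth. Moreover $H(t)=k$ whenever $|t|\ge k$ and $t$ is within $2r_k$ of $\theta_k+\mathbb Z$.

For each $j$ with $\mathcal M_j\neq\emptyset$, choose $u_j\in T_j^\perp$ that is orthogonal to no member of $\mathcal M_j$. This only requires avoiding finitely many proper subspaces of $T_j^\perp$. Next choose a basis $(b_{S,\ell})_\ell$ of each nonzero $S\in\mathcal M$ such that, for every $j$, the numbers $b_{S,\ell}^\top u_j$ with $S\in\mathcal M_j$ and $\ell\le\dim S$ are rationally independent. Independent Gaussian vectors in the subspaces $S$ do this almost surely. Define $v_{\{0\}}:=0$ and

$$v_S(x):=\frac1{\dim S}\sum_\ell H(b_{S,\ell}^\top x).$$

Property (a) is clear.

For (b), fix $k$, and fix $j$ with $\mathcal M_j\ne\emptyset$. List the basis vectors of the members of $\mathcal M_j$ as $b_1,\dots,b_N$. By Kronecker's theorem, every forward orbit of the linear flow with velocity $(b_\ell^\top u_j)_\ell$ is dense in $\mathbb R^N/\mathbb Z^N$. By compactness there is $L$ such that, whatever $x$, every interval of length $L$ contains a $t$ for which all the numbers $b_\ell^\top(x+tu_j)$ are within $r_k$ of $\theta_k+\mathbb Z$.

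The values of $t$ for which some $|b_\ell^\top(x+tu_j)|$ is at most $k+1$ form $N$ intervals whose lengths do not depend on $x$. A suitable $t$ can thus be found outside these intervals and inside a range $[0,L']$ that does not depend on $x$. The event in (b) then contains the ball of $T_j^\perp$ with center $tu_j$ and radius $r_k/\max_\ell|b_\ell|$. The Gaussian measure of this ball is bounded below uniformly in $x$. Take the minimum over $j$. ∎

The last lemma merges $d$ regression models into one vector. It uses the isomorphism theorem [11, Theorem 17.41]: any two atomless standard Borel probability spaces are related by a measure-preserving Borel isomorphism.

**Lemma 4.** *For $i=1,\dots,d$, let $(Y^i,Z^i)$ have a density, where $Z^i=(Z^i_j)_{j\ne i}\in\mathbb R^{d-1}$. Assume one of the following:*

*(U) each pair is a location model in which every subvector $Z^i_B$ has a tracker;*

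*(M) for each $i$, $\mathbb P(Y^i>y)\sim y^{-r_i}$ for some $r_i>0$.*

*Then there is a vector $W$ with a density such that*

$$W_i\perp W_A\mid W_B\iff Y^i\perp Z^i_A\mid Z^i_B,$$

*where $\perp$ is $\perp_u$ in case (U) and $\perp_m$ in case (M). If the given densities are positive, $W$ has a positive density.*

**Proof –** Take the $d$ pairs independent. Let $\iota:\mathbb R^{d-1}\to[0,1)$ be a Borel isomorphism preserving Lebesgue null sets in both directions, and put

$$W_j:=\lfloor Y^j\rfloor+\iota\big((Z^i_j)_{i\ne j}\big).$$

The claims on densities follow from the choice of $\iota$. For $i\notin B$, observing $W_B$ amounts to observing $Z^i_B$ together with variables independent of $(Y^i,Z^i)$. Since $|W_i-Y^i|<1$,

$$\mathbb P(Y^i>y+1\mid Z^i_B)\le\mathbb P(W_i>y\mid W_B)\le\mathbb P(Y^i>y-1\mid Z^i_B).$$

In case (U), all endpoints are infinite, and (4) shows that the ratio of $\mathbb P(W_i>y\mid W_B)$ to $\mathbb P(Y^i>y\mid Z^i_B)$ tends to one in $L^\infty$. In case (M), their difference has $L^1$ norm at most $\mathbb P(|Y^i-y|\le1)=o(\mathbb P(Y^i>y))$. Apply this to $B$ and to $A\cup B$. ∎

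### Proofs of main results

**Proof of Proposition 1 –** Let $R:=\Sigma^{-1}X$, $V_i:=\ln(1+|X_i|)$ and $G:=V_{K-1}$. Fix $j$ and let $k:=j+2$. Since $\mathrm{Cov}(R,X)$ is the identity matrix, $R_k$ is independent of $(X_j,X_{j+1})$.

If $K=k$, then $G=V_{j+1}$. Otherwise, let $\ell$ be the index different from $K$ and $k$. As $|R_K|\le|R_k|$, we have $|X_i-\Sigma_{i\ell}R_\ell|\le c|R_k|$ for all $i$. No $\Sigma_{i\ell}$ vanishes, so

$$1+|X_i|\le c(1+|X_{i'}|)(1+|R_k|)\quad\text{for all }i,i'.$$

In both cases $|G-V_{j+1}|\le c+\ln(1+|R_k|)$. Hence $V_{j+1}$ is a tracker for $(X_j,X_{j+1})$, and therefore also for $X_{j+1}$. Lemma 2 gives $(X_j,X_{j+1})\approx X_{j+1}$. It also gives $X_j\not\approx X_{j+1}$, because $(X_j,X_{j+1})$ has a positive density. Lemma 1(i) concludes. ∎

**Proof of Theorem 1 –** Clearly (iii) implies (i). Assume (i), and suppose that $S_i\subseteq T_j$ and $S_j\subseteq T_i$. The subspace $S_i+S_j$ lies between $S_i$ and $T_i$, and also between $S_j$ and $T_j$. By Lemma 1, $X_{T_i}\approx X_{S_i+S_j}\approx X_{S_j}$. So $S_j$ is a TDR subspace for $Y$ given $X_{T_i}$, whence $S_i\subseteq S_j$. By symmetry, (ii) holds.

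Now assume (ii). If no $T_j$ equals $\mathbb R^p$, add the pair $(\mathbb R^p,\mathbb R^p)$, which preserves (3). We may thus assume that $T_n=\mathbb R^p$. Apply Lemma 3 to $\mathcal M:=\{S_1,\dots,S_n\}$ and write $v_j:=v_{S_j}$. The aim is to find a density under which, for $G=v_n(X)$, each $v_i(X)$ is a tracker for $X_{T_i}$.

*Step 1: the density.* Choose smooth functions as follows:

- $\chi$ on $\mathbb R$, with $\mathbb I_{[-1,1]}\le\chi\le\mathbb I_{[-2,2]}$;
- $\psi$ on $[0,\infty)$, with $0\le\psi\le1$ on $[0,4]$ and $\psi(a)=a-3$ for $a\ge4$;
- $\tau$ on $[0,\infty)$, with $e^{\tau(a)}\rho(a)\ge1+a$, where $\rho(a):=\rho_{\lfloor\psi(a)\rfloor}$;
- $\kappa\ge0$ nondecreasing on $[0,\infty)$, with $\kappa(a)\ge n\kappa(a-1)+\tau(a)+a$ for $a\ge4$.

To obtain $\kappa$, assign sufficiently large values recursively at the multiples of $1/2$ and interpolate monotonically. Using continuity on $[0,4]$, we get

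$$\kappa(a)-n\kappa(\psi(a)+2)\ge\tau(a)+a-c\qquad\text{for all }a\ge0. \tag{5}$$

Define functions on $\mathbb R^p$ by

$$K_j:=\sum_{S\in\mathcal M,\ S\subseteq T_j}\kappa(v_S),\qquad w_j:=e^{\tau(v_j)-K_j},\qquad F_j:=w_j\prod_{S\in\mathcal M_j}\chi\big(v_S-\psi(v_j)\big).$$

The functions $v_j$ and $w_j$ depend only on $x_{T_j}$. Since $K_j\ge\kappa(v_j)$, (5) shows that $F_j$ is bounded. Moreover $F_n=w_n>0$.

Let $(J,X)$ have a law proportional to $F_j(x)\phi(x)\,dx$ on $\{1,\dots,n\}\times\mathbb R^p$, where $\phi$ is the standard Gaussian density. Then $X$ has a positive $C^\infty$ density.

*Step 2: a pointwise bound.* We claim that, for all $i$ and $j$,

$$|v_i-v_j|\,F_j\le6F_j+c\,\rho(v_i)\,w_i\qquad\text{on }\mathbb R^p. \tag{6}$$

Consider a point where $F_j>0$. There, $|v_S-\psi(v_j)|\le2$ for all $S\in\mathcal M_j$. If $S_i\not\subseteq T_j$, this gives $|v_i-v_j|\le6$. If $S_i=S_j$, the left-hand side of (6) is zero.

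In the remaining case, $S_i\subseteq T_j$ and $S_i\ne S_j$, so (3) gives $S_j\not\subseteq T_i$. The term $\kappa(v_j)$ therefore occurs in $K_j$ but not in $K_i$. Each term occurring in $K_i$ but not in $K_j$ corresponds to some $S\in\mathcal M_j$, and so is at most $\kappa(\psi(v_j)+2)$. By (5), $K_j-K_i\ge\tau(v_j)+v_j-c$. Hence

$$F_j\le w_j\le c\,e^{-v_j}e^{-K_i}=c\,e^{-v_j}e^{-\tau(v_i)}w_i\le\frac{c\,\rho(v_i)\,w_i}{(1+v_i)(1+v_j)}.$$

Since $|v_i-v_j|\le(1+v_i)(1+v_j)$, (6) follows.

*Step 3: trackers.* Given $X_{T_i}=x$, the pair $(J,X-x)$ has a law proportional to $F_j(x+z)\gamma_i(dz)$. By Lemma 3(b) with $k=\lfloor\psi(v_i(x))\rfloor$, the normalizing constant is at least

$$\int F_i(x+z)\,\gamma_i(dz)\ge\rho(v_i(x))\,w_i(x).$$

Integrating (6) and summing over $j$ gives

$$\mathbb E(|v_J(X)-v_i(X)|\mid X_{T_i})\le c.$$

For $i=n$ this reads $\mathbb E(|v_J(X)-v_n(X)|\mid X)\le c$. Put $g:=v_n$ and $Y:=\xi-g(X)$. The triangle inequality and the tower property yield

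$$\mathbb E(|g(X)-v_i(X)|\mid X_{T_i})\le c.$$

So $v_i(X)$ is a tracker for $X_{T_i}$. Being a function of $X_{S_i}$, it is also a tracker for $X_{S_i}$. By (4), $Y\perp_u X_{T_i}\mid X_{S_i}$ holds with error $O(\delta)$.

*Step 4: minimality.* We now know that $S:=\mathfrak m(T_i)\subseteq S_i$. Suppose there is a nonzero $u\in S_i\cap S^\perp$. Since $X_S\approx X_{T_i}$, (4) shows that, for a fixed large $y$, the function $\ln(y+v_i(x))$ is almost everywhere within a constant of a function of $x_S$. Hence, with $c$ independent of $t\in\mathbb R$,

$$|\ln(y+v_i(x+tu))-\ln(y+v_i(x))|\le c$$

for almost all $x$, and then for all $x$ by continuity. Taking $x=0$ contradicts Lemma 3(a). Thus $\mathfrak m(T_i)=S_i$. ∎

In the remaining proofs, the response index $i$ is fixed and $\Gamma:=\{1,\dots,d\}\setminus\{i\}$.

**Proof of Theorem 2 –** Let $W$ have a positive density and take $Y=W_i$. Partition the subsets $B$ of $\Gamma$ according to the $\approx$-class of $W_B$. By Lemma 1, the classes are order-convex and closed under intersection, and any function $h_i$ with these level sets represents the statements with response $i$. Every set of triples represented by such functions satisfies (A0)–(A2).

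Conversely, let $\mathcal I$ satisfy the axioms. Write $B\preceq C$ if $B\subseteq C\subseteq\Gamma$ and $(i,C\setminus B\mid B)\in\mathcal I$. This relation is reflexive by (A0). By (A1), for $B\subseteq C\subseteq D$,

$$B\preceq D\iff B\preceq C\ \text{ and }\ C\preceq D. \tag{7}$$

Suppose that $B\preceq C$ and $B'\preceq C$. Then (7) gives $B\preceq B\cup B'\preceq C$ and $B'\preceq B\cup B'$. By (A2), $B\cap B'\preceq B\cup B'$, and so $B\cap B'\preceq C$. There is therefore a smallest set $m(C)\preceq C$.

By (7), $B\preceq C$ if and only if $m(C)\subseteq B\subseteq C$. In that case $m(C)\preceq B$ and $m(B)\preceq C$, so that $m(B)=m(C)$. Consequently, for arbitrary $B$ and $C$, the inclusions $m(B)\subseteq C$ and $m(C)\subseteq B$ imply

$$m(B)=m(B\cap C)=m(C).$$

The pairs of coordinate subspaces $\mathbb R^{m(C)}\subseteq\mathbb R^C$, $C\subseteq\Gamma$, thus satisfy (3). Theorem 1 gives a location model $(Y^i,Z^i)$ with a positive joint density, whose uniform TCI statements are exactly the triples of $\mathcal I$ with response $i$. By Step 3 of its proof, every $Z^i_C$ has a tracker. Apply Lemma 4 in case (U). ∎

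**Proof of Theorem 3(i) –** Necessity follows from Lemma 1(i)–(ii). For sufficiency, call the level sets of $h_i$ *classes*, and assume they are order-convex.

*Step 1: a recursion.* Fix an integer $L\ge1$ and let $\lambda:=L+1$. A *profile* is a function $v$ from the subsets of $\Gamma$ to $[0,L]$ such that $v(\emptyset)=0$ and any two values on the same class differ by at most one. Fix a profile $v_0$. Given subsets $B_1,B_2,\dots$ of $\Gamma$, let

$$\mathcal D_k:=\{B_l\cap\dots\cap B_k:1\le l\le k\},$$

which is a chain for inclusion. Define $v_k$ from $v_{k-1}$ as follows. Put

$$t_k:=\sum_{E\in\mathcal D_k}\lambda^{|E|}v_{k-1}(E)\Big/\sum_{E\in\mathcal D_k}\lambda^{|E|}.$$

If $A\subseteq B_k$, keep $v_k(A):=v_{k-1}(A)$. Otherwise, let $v_k(A)$ be the point nearest to $t_k$ among the reals that are within distance one of all the values kept in the class of $A$. These reals form an interval containing the kept values, or the whole line if no value is kept. All new values in a class coincide and lie in $[0,L]$, so $v_k$ is a profile.

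Set $B_0:=\Gamma$. Call a finite or infinite sequence $B_1,B_2,\dots$ *admissible* if each of its terms satisfies

$$|v_{k-1}(B_k)-v_{k-1}(B_{k-1})|>3.$$

*Step 2: no infinite sequence is admissible.* Given an infinite sequence, let $D$ be the set of indices belonging to all but finitely many $B_k$. For large $k$, we have $D\in\mathcal D_k$ and $v_k(D)$ equals a constant $a$. Let $\mathcal R$ be the union of the classes that contain no subset of $D$. If $A\supseteq D$ and $A\notin\mathcal R$, order-convexity puts $D$ in the class of $A$. Then $|v_k(A)-a|\le1$ for large $k$.

Suppose that $\mathcal R\ne\emptyset$, and let $M_k:=\max_{\mathcal R}v_k$ and $M:=\limsup M_k$. The value at each $A\in\mathcal R$ is redefined infinitely often, and each new value is at most $\max(t_k,M_{k-1}-1)$. Hence $M\le\max(\limsup t_k,M-1)$, that is, $M\le\limsup t_k$.

Assume that $M>a+1$, and consider the sum

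$$\sum_{E\in\mathcal D_k}\lambda^{|E|}(v_{k-1}(E)-M).$$

The sets $E\supsetneq D$ contribute at most $o(1)$, since $v_{k-1}(E)\le\max(M_{k-1},a+1)$. The set $D$ contributes less than $-\lambda^{|D|}$. The sets $E\subsetneq D$ have distinct cardinalities, so they contribute at most $L\sum_{r<|D|}\lambda^r=\lambda^{|D|}-1$. The sum is thus at most $-1+o(1)$. The denominators of the $t_k$ are bounded, so $\limsup t_k<M$, a contradiction.

Hence $M\le a+1$. The same argument applied to $L-v_k$ gives $\liminf\min_{\mathcal R}v_k\ge a-1$. Therefore $|v_k(A)-a|\le1+o(1)$ for all $A\supseteq D$. Since $B_k\supseteq D$ for large $k$, the sequence is not admissible.

*Step 3: a finite probability space.* By König's lemma, the set $\Omega$ of finite admissible sequences, including the empty one, is finite. Give $\omega=(B_1,\dots,B_k)\in\Omega$ a probability proportional to $L^k$, and put

$$V_A(\omega):=v_k(A),\qquad G(\omega):=v_k(B_k),\qquad X_j(\omega):=(B_1,\dots,B_{l_j}).$$

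Here $l_j$ is the last index $l\le k$ with $j\notin B_l$, or zero if there is none. For $A\ne\emptyset$, the value $v_k(A)$ was last defined at time $\max_{j\in A}l_j$, so $V_A$ is a function of $X_A$. Also $V_\emptyset=0$.

On the event $\{|V_A-G|>3\}$, appending $A$ to $\omega$ gives an element of $\Omega$. This map is injective, preserves $X_A$ and multiplies probabilities by $L$. Hence $\mathbb P(|V_A-G|>3\mid X_A)\le1/L$. As $|V_A-G|\le L$, we obtain

$$\mathbb E(|V_A-G|\mid X_A)\le4. \tag{8}$$

*Step 4: mixing.* Carry out the construction for every $L\ge1$ and every $v_0$ that is either zero or $L$ times the indicator of a class not containing $\emptyset$. Take a mixture of these countably many spaces with positive weights, and include the label of the component in every $X_j$. Then (8) still holds for all $A$. Code the values of $X_j$ by integers and add independent uniform variables on $(0,1)$ to obtain $Z^i$. Set $Y^i:=\xi-G$, with $\xi$ an independent Cauchy variable.

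The pair $(Y^i,Z^i)$ has a density, and $V_A$ is a tracker for $Z^i_A$. If $B$ and $C$ are in the same class, then $|V_B-V_C|\le1$. If not, one of their two classes does not contain $\emptyset$. Then, for every $L$, we have $\{V_B,V_C\}=\{0,L\}$ with positive probability. By Lemma 2, $Z^i_B\approx Z^i_C$ exactly when $B$ and $C$ are in the same class. Apply Lemma 4 in case (U). ∎

**Proof of Theorem 3(ii) –** *Necessity.* Let $Y=W_i$, $\mathbb P_y:=\mathbb P(\cdot\mid Y>y)$ and $f_B:=\mathbb P(Y>y\mid W_B)/\mathbb P(Y>y)$. The variable $f_B$ is the density of $\mathbb P_y$ on $\sigma(W_B)$, so it is positive $\mathbb P_y$-a.s. For $B\subseteq C$, the ratio $R:=f_B/f_C$ satisfies

$$\mathbb E_yR\le1,\qquad\|f_B-f_C\|_1=2\,\mathbb E_y(1-R)_+.$$

The first relation gives $\mathbb E_y(R-1)_+\le\mathbb E_y(1-R)_+$. Thus $Y\perp_m W_C\mid W_B$ if and only if $R\to1$ in $\mathbb P_y$-probability.

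For $B\subseteq C$, draw an upward arrow $B\to C$. Add a downward arrow $C\to B$ when $Y\perp_m W_C\mid W_B$. Let $h_i(C)$ be the number of sets from which $C$ can be reached. This function is nondecreasing, and for $B\subseteq C$ we have $h_i(B)=h_i(C)$ exactly when $B\to C$ lies on a closed walk. It remains to show that mean TCI holds for every upward arrow of a closed walk $A_0\to\dots\to A_r=A_0$.

The ratios $R_l:=f_{A_{l-1}}/f_{A_l}$ have product one, and those of the downward arrows tend to one in $\mathbb P_y$-probability. With sums taken over the upward arrows, it follows that $\sum\ln R_l\to0$ in $\mathbb P_y$-probability. The variable $\Delta:=\sum(R_l-1)$ satisfies

$$\Delta\ge-r,\qquad\Delta\ge\sum\ln R_l,\qquad\mathbb E_y\Delta\le0.$$

The first two bounds give $\mathbb E_y\Delta_-\to0$, and the third then gives $\mathbb E_y|\Delta|\to0$. So $\sum(R_l-1-\ln R_l)\to0$ in $\mathbb P_y$-probability. The terms are nonnegative, and hence each $R_l\to1$.

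*Sufficiency.* Relabel the values of $h_i$ so that they lie in $\{0,\dots,r-1\}$ and $h_i(\emptyset)=0$. For $\ell=1,\dots,r$, let $\mathcal U_\ell:=\{B:h_i(B)\ge\ell\}$. We construct a pair $(N^\ell,U^\ell)$ by the parity method of secret sharing [15, 16], dropping the superscript for now.

Let $N$ be a nonnegative integer variable with $\mathbb P(N\ge n)=1/(n+1)$. To each pair $(n,C)$ with $n\ge1$ and $C\in\mathcal U_\ell$, allocate $n$ binary digit positions, all allocations being disjoint. Let $E_{n,C}$ be the set of $u\in[0,1]^\Gamma$ such that, at each of these $n$ positions, the digits of $(u_j)_{j\in C}$ have an even sum. Given $N=n$, let $U$ be uniform on $\bigcap_{C\in\mathcal U_\ell}E_{n,C}$, which is taken to be the whole cube if $n=0$ or $\mathcal U_\ell=\emptyset$.

If $B\notin\mathcal U_\ell$, then $B$ contains no member of $\mathcal U_\ell$. Each parity constraint then involves a digit outside $B$, so $U_B$ is uniform and independent of $N$.

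If $B\in\mathcal U_\ell$ and $t\ge0$, the event $\{U\in\bigcup_{n>t}E_{n,B}\}$ is $U_B$-measurable and contains $\{N>t\}$. The difference between the two events has probability at most $\sum_{n>t}2^{-n}\le2^{1-t}$. Hence

$$\|\mathbb P(N>t\mid U_B)-\mathbb I_{\{N>t\}}\|_1\le2^{2-t}, \tag{9}$$

and this is trivially true for $t<0$ as well.

Take the $r$ pairs independent. Let $Z^i_j\in\mathbb R$ encode $(U^1_j,\dots,U^r_j)$ through a Borel isomorphism preserving null sets in both directions. Let $Y^i:=\min_\ell N^\ell+\zeta$, where $\zeta$ is an independent standard Gaussian variable. The pair $(Y^i,Z^i)$ has a positive density, and $\mathbb P(Y^i>y)\sim y^{-r}$.

Let $\mathcal F_k:=\sigma(N^1,\dots,N^k)$. By independence,

$$\mathbb P(\min_\ell N^\ell>t\mid Z^i_B)=\prod_\ell\mathbb P(N^\ell>t\mid U^\ell_B).$$

The factors with $\ell>h_i(B)$ are constant, and (9) applies to the others. Integrating over $t=y-\zeta$ gives

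$$\|\mathbb P(Y^i>y\mid Z^i_B)-\mathbb P(Y^i>y\mid\mathcal F_{h_i(B)})\|_1=O(2^{-y}).$$

Mean TCI thus holds whenever $h_i(A\cup B)=h_i(B)$. For $k<k'$, integration over the event $\{N^{k'}>y/2\}$, which belongs to $\mathcal F_{k'}$ and is independent of $\mathcal F_k$, gives

$$\|\mathbb P(Y^i>y\mid\mathcal F_{k'})-\mathbb P(Y^i>y\mid\mathcal F_k)\|_1\ge\mathbb P(Y^i>y)\,\mathbb P(N^{k'}\le y/2)-\mathbb P(\zeta>y/2).$$

The right-hand side is equivalent to $\mathbb P(Y^i>y)$, so mean TCI fails in all other cases. Apply Lemma 4 in case (M). ∎

**Proof of Corollary 1 –** The functions $h_i$ can be chosen separately, so only the premises with the same response as the conclusion matter. Write each triple $(i,A\mid B)$ as the pair $B\subseteq A\cup B$, and let $B_0\subseteq C_0$ be the conclusion.

For mean TCI, we use a reachability test of the kind found in [19]. Allow a move from a set to any of its subsets, and from the smaller set of a premise to the larger one. No move increases a nondecreasing function satisfying the premises, so the conclusion follows if $C_0$ is reachable from $B_0$. Otherwise, the indicator of the unreachable sets is a nondecreasing counterexample. Only the sets listed in the input need to be visited.

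For uniform TCI, start with the group $\{B_0\}$ and one group $\{B,C\}$ for each premise $B\subseteq C$. The *hull* of a group consists of the sets lying between two of its members, possibly equal. In the positive case, it consists of the sets lying between the intersection of all its members and one of its members. Merge two groups whenever their hulls meet. This can be tested in polynomial time, since two intervals $[B,C]$ and $[B',C']$ meet exactly when $B\cup B'\subseteq C\cap C'$.

At every stage, each hull lies in a single level set of every function of the required kind that satisfies the premises. At the end, the hulls and the remaining singletons are the level sets of one such function. So the conclusion follows if and only if $C_0$ lies in the hull containing $B_0$.

For the second claim we follow the scheme of [22], with $d=n+1$ and response $d$. The other responses are represented by $h_i(B)=|B|$. It suffices to find a list of at least $n$ triples that implies a further triple, but that becomes a structure, up to the trivial triples, when any one member is deleted. Together with the trivial triples, such a list is closed under all valid implications with fewer than $n$ premises.

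For mean TCI, take the $n$ premises of (1). They imply its conclusion by Theorem 3(ii). After deleting one premise, say the one with $j=n$, the list is represented by the nondecreasing function with $h_d(\emptyset)=0$, $h_d(\{j\})=j$, $h_d(\{j,j+1\})=j+1$ for $j<n$, and $h_d(B)=n+|B|$ otherwise.

For uniform TCI, consider the cycle $\{1\},\{1,2\},\{2\},\dots,\{n\},\{n,1\}$. Each of its $2n$ edges is a triple, and any $2n-1$ of them imply the last one. Deleting one more edge leaves two paths. These paths and the remaining singletons form an order-convex partition that represents exactly the remaining edges. ∎
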